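\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Convergence Proof for the Randomized Primal-Dual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main convergence theorems for the randomized primal-dual method of Dang and Lan, which solves a bilinear saddle point problem by updating one random dual block at a time. The proof moves the extrapolation term into the center of the dual proximal step. Expanding one square then shows that a potential with two terms telescopes. We obtain the ${\cal O}(1/N)$ theorem for general problems and the ${\cal O}(1/N^2)$ theorem for smooth problems, for both of the original termination criteria, under the original hypotheses, and with the same or smaller constants. The theorem for unbounded feasible sets follows from the same inequalities.

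\vspace{.1in}
\noindent{\bf Keywords.} Saddle Point Optimization, Primal-Dual Methods, Randomized Block Updates, Proximal Point Methods, Iteration Complexity
\end{abstract}

\section{Introduction}

When the data of a convex optimization problem come in many blocks, a method that visits one block per iteration can be much easier to run than one that visits them all. Its analysis is usually harder, since each estimate must account for the blocks that were left untouched. This paper shows that, for a basic randomized primal-dual method, the extra work takes only a few lines.

We consider the saddle point problem
\begin{equation}\label{spp}
\min_{x\in X}\max_{y\in Y}\ \big\{L(x,y):=h(x)+\ip{Ax}{y}-J(y)\big\},
\end{equation}
with the block structure
\begin{equation}\label{blocks}
Y=Y_1\times\cdots\times Y_p,\qquad J(y)=\textstyle\sum_{i=1}^pJ_i(y_i),\qquad A=(A_1;\ldots;A_p).
\end{equation}
The sets $X\subseteq\bbr^n$ and $Y_i\subseteq\bbr^{m_i}$ and the functions $h:X\to\bbr$ and $J_i:Y_i\to\bbr$ are closed and convex. Two standard instances are separable minimization under coupling linear constraints, where $x$ is the multiplier, and regularized loss minimization, where the $J_i$ are the conjugates of the losses.

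Dang and Lan \cite{DL} introduced the randomized primal-dual (RPD) method for \eqref{spp}--\eqref{blocks} as a block version of the method of Chambolle and Pock \cite{CP}. Their main theorem \cite[Theorem 3]{DL} gives an ${\cal O}(1/N)$ rate after $N$ iterations. Its companions give an ${\cal O}(1/N^2)$ rate when $J$ is strongly convex \cite[Theorem 7]{DL} and cover unbounded sets \cite[Theorem 11]{DL}. Their proof derives a recursion with a random remainder and bounds the mean of that remainder in terms of primal and dual increments. It then carries bilinear terms and martingale differences through the summation, and splits the martingale differences to treat the second termination criterion.

Rates of the same orders were later obtained through augmented Lagrangians by Gao, Xu and Zhang \cite{GXZ} and by Xu and Zhang \cite{XZ}. Chambolle, Ehrhardt, Richt\'arik and Sch\"onlieb \cite{CERS} gave a compact analysis of a related method, which extrapolates the sampled variable. They use a virtual iterate in which all blocks are updated, a lemma on the product of primal and dual increments, and a potential with five terms. Virtual iterates also underlie \cite{HJAS,AFC,XL}. In particular, Alacaoglu, Fercoq and Cevher \cite{AFC} bound the expected duality gap of the method of \cite{CERS}, which is a stronger criterion than those of \cite{DL}.

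Our proof rests on one observation. The dual step of RPD is a proximal step for $-L(x^t,\cdot)$, with no extrapolation, taken from a randomly shifted center. In the expected squared distance from this center to a comparison point $y$, the linear term is exactly what is needed to replace $x^t$ by $x^{t-1}$ in the Lagrangian. Consequently the potential
\[
\Phi_t=\big[L(x^t,y)-L(x^t,y^{t+1})\big]+\tfrac{\tau_t}{2}\|y^{t+1}-y\|^2,
\]
measured between the dual step and the primal step, telescopes. This removes three parts of the earlier arguments: (a) the dual increment $y^{t+1}-y^t$ never appears, so there is no product of increments to estimate; (b) there is no virtual iterate and no remainder sequence; and (c) the second termination criterion follows from an identity, with no martingale decomposition. The only tool is the quadratic growth of a strongly convex function about its minimizer.

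Several ingredients have precedents. Adding a random correction to a proximal center and expanding the square is familiar from Point-SAGA \cite{Def,CR} and other stochastic proximal point methods \cite{RSD}. There the correction has mean zero and reduces variance, whereas here its nonzero mean drives the proof. Mokhtari, Ozdaglar and Pattathil \cite{MOP} view deterministic extrapolation as an approximate proximal point step. We also split the gap into two regrets and let the player who moves second pay for the other's prediction error. This device comes from online learning; see \cite{WAL,Ora}. The algorithm, its parameter conditions and the convergence theorems are due to Dang and Lan. Our contribution is the proof, which uses no result from the papers cited.

Section 2 recalls the termination criteria and relates them. Section 3 states the method and proves the main theorem and its smooth counterpart. Section 4 treats unbounded sets, and Section 5 concludes. The complete proof of the main theorem consists of Lemma~\ref{lem:gap}, inequality \eqref{prox}, Proposition~\ref{prop:step} and the proof of Theorem~\ref{thm:main}.

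\section{The gap function and the termination criteria}

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $Z=X\times Y$. For $\hat z=(\hat x,\hat y)$ and $z=(x,y)$ in $Z$, put
\[
Q_0(\hat z,z):=L(\hat x,y)-L(x,\hat y).
\]
This function is convex in $\hat z$. For a random point $\hat z$, two criteria are used in \cite{DL}. The first asks for a bound on $\E[Q_0(\hat z,z)]$ for every fixed $z$. The second asks for a bound on $\E[g_\delta(\hat z)]$, where
\[
g_\delta(\hat z):=\sup_{z\in Z}\,\{Q_0(\hat z,z)+\delta(y)\}
\]
and $\delta$ is some random function with $\E[\delta(y)]=0$ for every $y\in Y$. One quantity controls both. All our probability spaces are finite, so no question of measurability arises.

\begin{lemma}\label{lem:gap}
Let $Z$ be bounded and let $\delta(y):=\ip{A(\E\hat x-\hat x)}{y}$. Then $\E[\delta(y)]=0$ for all $y$, and
\[
\sup_{z\in Z}\E[Q_0(\hat z,z)]\ \le\ \sup_{y\in Y}\E\Big[\sup_{x\in X}Q_0(\hat z,z)\Big]\ =\ \E[g_\delta(\hat z)].
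\]
\end{lemma}

\begin{proof}
Only the last equality needs an argument. We have
\[
Q_0(\hat z,z)+\delta(y)=\big[h(\hat x)-L(x,\hat y)\big]+\big[\ip{A\,\E\hat x}{y}-J(y)\big].
\]
The first bracket does not involve $y$. The second is not random and does not involve $x$. Hence the supremum over $y$ in $\E[g_\delta(\hat z)]$ can be taken outside the expectation, after which $\delta(y)$ averages to zero.
\end{proof}

\section{The method and its main convergence theorems}

Subsection 3.1 describes the method, and the next two subsections treat general and smooth problems. In the theorems and corollaries of this section, $X$ and $Y$ have diameters at most $\Omega_X$ and $\Omega_Y$.

\subsection{The RPD method}

Let $N\ge2$, so that the output below is defined, and let all parameters be positive.\footnote{Zero values are formally allowed in \cite{DL}. If $A\ne0$ and $\Gamma>0$, the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:smooth} force $\tau_{N-1}>0$ and $\tau_t>0$ for $2\le t\le N-1$. Hence any quotient by a vanishing $\tau_t$ in their proofs has a zero numerator, and the proofs hold with $0/0=0$.} The value of $q_0$ is immaterial.

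\begin{algorithm}[H]
\caption{The RPD method of Dang and Lan}\label{alg}
\begin{algorithmic}
\STATE Choose $x^0=x^1\in X$ and $y^1\in\argmax_{y\in Y}L(x^1,y)$.
\FOR{$t=1,\ldots,N-1$}
\STATE 1. Draw $i_t$ uniformly from $\{1,\ldots,p\}$, independently of the past.
\STATE 2. Put $\bar x^t=x^t+q_{t-1}(x^t-x^{t-1})$, keep $y_i^{t+1}=y_i^t$ for $i\ne i_t$, and compute
\begin{align}
y_{i_t}^{t+1}&=\argmin_{u\in Y_{i_t}}\ J_{i_t}(u)-\ip{A_{i_t}\bar x^t}{u}+\tfrac{\tau_t}{2}\|u-y_{i_t}^t\|^2,\label{ystep}\\
x^{t+1}&=\argmin_{x\in X}\ L(x,y^{t+1})+\tfrac{\eta_t}{2}\|x-x^t\|^2.\label{xstep}
\end{align}
\ENDFOR
\STATE {\bf Output:} $\hat z^N=\Gamma^{-1}\sum_{t=1}^{N-1}\gamma_tz^{t+1}$, where $z^t=(x^t,y^t)$ and $\Gamma=\sum_{t=1}^{N-1}\gamma_t$.
\end{algorithmic}
\end{algorithm}

We write $\E_t$ for the expectation over $i_t$ given $i_1,\ldots,i_{t-1}$, and $U_i$ for the orthogonal projection onto the $i$-th block. Thus $\E_t[U_{i_t}]=I/p$.

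Both subproblems are handled by the usual proximal inequality. Let $f$ be convex with modulus $\mu\ge0$ on a convex set $C$, let $\tau\ge0$, and let $u^+$ minimize $F=f+\frac\tau2\|\cdot-c\|^2$ over $C$. The center $c$ need not lie in $C$. Then
\begin{equation}\label{prox}
f(u^+)-f(u)+\tfrac{\tau+\mu}{2}\|u^+-u\|^2\le\tfrac\tau2\|c-u\|^2-\tfrac\tau2\|u^+-c\|^2\qquad\forall u\in C.
\end{equation}
Indeed, $0\le s^{-1}[F(u^++s(u-u^+))-F(u^+)]\le F(u)-F(u^+)-\frac{\tau+\mu}{2}(1-s)\|u^+-u\|^2$ for $0<s<1$, and we let $s\downarrow0$.

\subsection{General bilinear problems over bounded sets}

Fix a nonrandom $y\in Y$, and abbreviate $e^t:=y^t-y$ and $a^t:=A(x^t-x^{t-1})$. The loss of a dual point $u$ against $x^t$, relative to $y$, is
\[
\ell_t(u):=L(x^t,y)-L(x^t,u)=\textstyle\sum_{i=1}^p\ell_{t,i}(u_i),\qquad
\ell_{t,i}(u_i):=J_i(u_i)-J_i(y_i)-\ip{A_ix^t}{u_i-y_i}.
\]
By definition, $\ell_{t,i}(y_i)=0$ and
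\begin{equation}\label{shift}
\ip{a^t}{e^t}=\ell_{t-1}(y^t)-\ell_t(y^t).
\end{equation}
The potential $\Phi_t$, and the quantity $r_t$ that its decrease will bound, are
\[
\Phi_t:=\ell_t(y^{t+1})+\tfrac{\tau_t}{2}\|e^{t+1}\|^2,\qquad
r_t:=\ell_{t+1}(y^{t+1})-\tfrac{\eta_t}{2}\|x^{t+1}-x^t\|^2.
\]
Each of the two subproblems contributes one inequality.

\begin{proposition}\label{prop:step}
For $1\le t\le N-1$ and all $x\in X$, with $z=(x,y)$,
\begin{align}
Q_0(z^{t+1},z)&\le r_t+\tfrac{\eta_t}{2}\big(\|x^t-x\|^2-\|x^{t+1}-x\|^2\big),\label{primal}\\
\E_t[\Phi_t]&\le\tfrac{p-1}{p}\,\ell_t(y^t)+\tfrac{\tau_t}{2}\|e^t\|^2+\tfrac{q_{t-1}}{p}\ip{a^t}{e^t}+\tfrac{q_{t-1}^2}{2p\tau_t}\|a^t\|^2.\label{dual}
\end{align}
\end{proposition}

\begin{proof}
Since $Q_0(z^{t+1},z)=\ell_{t+1}(y^{t+1})+L(x^{t+1},y^{t+1})-L(x,y^{t+1})$, inequality \eqref{primal} is \eqref{prox} applied to \eqref{xstep}.

For \eqref{dual}, introduce the shifted center
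\[
c:=y^t+\tfrac{q_{t-1}}{\tau_t}U_{i_t}a^t.
\]
For $i=i_t$, the objective in \eqref{ystep} equals $\ell_{t,i}(u)+\frac{\tau_t}{2}\|u-c_i\|^2$ up to a constant. So \eqref{prox}, without its last term, gives
\begin{equation}\label{block}
\ell_{t,i}(y_i^{t+1})+\tfrac{\tau_t}{2}\|e_i^{t+1}\|^2\le\tfrac{\tau_t}{2}\|c_i-y_i\|^2.
\end{equation}
In every other block, $y_i^{t+1}=y_i^t=c_i$. Summing over the blocks, we get
\[
\Phi_t\le\textstyle\sum_{i\ne i_t}\ell_{t,i}(y_i^t)+\tfrac{\tau_t}{2}\big\|e^t+\tfrac{q_{t-1}}{\tau_t}U_{i_t}a^t\big\|^2.
\]
Expand the square and average over $i_t$, using $\E_t[U_{i_t}a^t]=a^t/p$ and $\E_t\|U_{i_t}a^t\|^2=\|a^t\|^2/p$.
\end{proof}

The next statement is the main theorem of Dang and Lan \cite[Theorem 3]{DL}.

\begin{theorem}\label{thm:main}
Assume that $\gamma_{N-1}=1$, that $\eta_{N-1}\tau_{N-1}\ge\|A\|^2$, and that for $1\le t\le N-2$,
\begin{equation}\label{cond}
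q_t=p,\qquad\gamma_t=\tfrac1p,\qquad\tau_t\ge\tau_{t+1},\qquad\gamma_t\eta_t\ge\gamma_{t+1}\eta_{t+1},\qquad\eta_t\tau_{t+1}\ge p^2\|A\|^2.
\end{equation}
Put $B:=\Gamma^{-1}\big[\frac{\gamma_1\eta_1}{2}\Omega_X^2+\frac{\tau_1}{2}\Omega_Y^2\big]$. Then:
\begin{itemize}
\item[a)] $\E[Q_0(\hat z^N,z)]\le B$ for every $z\in Z$;
\item[b)] $\E[g_\delta(\hat z^N)]\le B$ for the mean-zero function $\delta(y)=\ip{A(\E\hat x^N-\hat x^N)}{y}$.
\end{itemize}
\end{theorem}

\begin{proof}
Sum \eqref{primal} with weights $\gamma_t$. Since $Q_0(\cdot,z)$ is convex and $\gamma_t\eta_t$ is nonincreasing,
\begin{equation}\label{reduce}
\Gamma\sup_{x\in X}Q_0(\hat z^N,z)\le\tfrac{\gamma_1\eta_1}{2}\Omega_X^2+\textstyle\sum_{t=1}^{N-1}\gamma_tr_t.
\end{equation}
By Lemma~\ref{lem:gap}, both claims follow once we show that $\sum_t\gamma_t\E[r_t]\le\frac{\tau_1}{2}\|e^1\|^2$.

The initialization gives $a^1=0$ and $\ell_1(y^1)\le0$, so \eqref{dual} yields
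\begin{equation}\label{first}
\E[\Phi_1]\le\tfrac{\tau_1}{2}\|e^1\|^2.
\end{equation}
For $2\le t\le N-1$, substitute \eqref{shift} into \eqref{dual} and use \eqref{cond}:
\begin{equation}\label{middle}
\E_t[\Phi_t]\le\ell_{t-1}(y^t)+\tfrac{\tau_t}{2}\|e^t\|^2-\tfrac1p\Big[\ell_t(y^t)-\tfrac{p^2}{2\tau_t}\|a^t\|^2\Big]\le\Phi_{t-1}-\gamma_{t-1}r_{t-1}.
\end{equation}
Finally, \eqref{shift} and $\eta_{N-1}\tau_{N-1}\ge\|A\|^2$ give
\begin{equation}\label{last}
0\le\tfrac{\tau_{N-1}}{2}\Big\|e^N+\tfrac{a^N}{\tau_{N-1}}\Big\|^2=\Phi_{N-1}-\Big[\ell_N(y^N)-\tfrac{\|a^N\|^2}{2\tau_{N-1}}\Big]\le\Phi_{N-1}-r_{N-1}.
\end{equation}
Take expectations and add \eqref{first}, \eqref{middle} and \eqref{last}. The potentials cancel, leaving the required bound.
\end{proof}

The parameters of \cite[Corollary 4]{DL} make the rate explicit.

\begin{corollary}
Let $A\ne0$. Take $q_t$ and $\gamma_t$ as in Theorem~\ref{thm:main}, $\tau_t=\sqrt p\,\|A\|\Omega_X/\Omega_Y$, and $\eta_t=\sqrt p\,\|A\|\Omega_Y/(\gamma_t\Omega_X)$. Then a) and b) hold with
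\[
B=\frac{p^{3/2}\|A\|\Omega_X\Omega_Y}{N+p-2}.
\]
\end{corollary}

\begin{proof}
Both $\tau_t$ and $\gamma_t\eta_t$ are constant, and their product is $p\|A\|^2$. The hypotheses of the theorem therefore hold, and $\Gamma=(N+p-2)/p$.
\end{proof}

The proof also explains the parameters. The choice $q_t=p$ makes the shift of the center an unbiased estimate of $a^t/\tau_t$. The weight $\gamma_t=1/p$ is the expected fraction of the loss $\ell_t(y^t)$ that a dual step removes. The last weight equals $1$ because \eqref{last} shifts all blocks at once.

\subsection{Smooth bilinear problems over bounded sets}

Now let each $J_i$ be strongly convex with modulus $1$. We keep the notation above and use the potential $\Psi_t:=\Phi_t+\frac12\|e^{t+1}\|^2$.

\begin{proposition}\label{prop:smooth}
For $1\le t\le N-1$,
\begin{equation}\label{dual2}
\E_t[\Psi_t]\le\tfrac{p-1}{p}\big[\ell_t(y^t)+\tfrac12\|e^t\|^2\big]+\tfrac{\tau_t}{2}\|e^t\|^2+\tfrac{q_{t-1}}{p}\ip{a^t}{e^t}+\tfrac{q_{t-1}^2}{2p\tau_t}\|a^t\|^2.
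\end{equation}
\end{proposition}

\begin{proof}
With $\mu=1$, inequality \eqref{prox} adds $\frac12\|e_i^{t+1}\|^2$ to the left side of \eqref{block}. Hence
\[
\Psi_t\le\textstyle\sum_{i\ne i_t}\big[\ell_{t,i}(y_i^t)+\tfrac12\|e_i^t\|^2\big]+\tfrac{\tau_t}{2}\big\|e^t+\tfrac{q_{t-1}}{\tau_t}U_{i_t}a^t\big\|^2,
\]
and we average over $i_t$ as before.
\end{proof}

This gives \cite[Theorem 7]{DL}, with the coefficient $\theta_1(\frac{p-1}{p}+\tau_1)$ of $\Omega_Y^2$ reduced to $\theta_1\tau_1/2$.

\begin{theorem}\label{thm:smooth}
Assume that $\eta_{N-1}\tau_{N-1}\ge\|A\|^2$. Let $\theta_t$ be weights such that $\gamma_{N-1}=\theta_{N-1}$ and, for $1\le t\le N-2$,
\begin{gather}
\theta_t=\tfrac{q_t}{p}\theta_{t+1},\qquad\gamma_t=\theta_t-\tfrac{p-1}{p}\theta_{t+1},\qquad\gamma_t\eta_t\ge\gamma_{t+1}\eta_{t+1},\label{s1}\\
\theta_t(1+\tau_t)\ge\theta_{t+1}\big(\tfrac{p-1}{p}+\tau_{t+1}\big),\qquad p\gamma_t\eta_t\tau_{t+1}\ge q_t^2\theta_{t+1}\|A\|^2.\label{s2}
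\end{gather}
Then a) and b) of Theorem~\ref{thm:main} hold with $B=\Gamma^{-1}\big[\frac{\gamma_1\eta_1}{2}\Omega_X^2+\frac{\theta_1\tau_1}{2}\Omega_Y^2\big]$.
\end{theorem}

\begin{proof}
Since $y^1$ minimizes $\ell_1$, inequality \eqref{prox} with $\tau=0$ and $\mu=1$ gives $\ell_1(y^1)+\frac12\|e^1\|^2\le0$. Thus $\theta_1\E[\Psi_1]\le\frac{\theta_1\tau_1}{2}\|e^1\|^2$ by \eqref{dual2}. For $2\le t\le N-1$, multiply \eqref{dual2} by $\theta_t$, use \eqref{shift} and \eqref{s1}, and then use \eqref{s2}:
\begin{align*}
\theta_t\E_t[\Psi_t]&\le\theta_{t-1}\ell_{t-1}(y^t)+\tfrac{\theta_t}{2}\big(\tfrac{p-1}{p}+\tau_t\big)\|e^t\|^2-\gamma_{t-1}\ell_t(y^t)+\tfrac{q_{t-1}^2\theta_t}{2p\tau_t}\|a^t\|^2\\
&\le\theta_{t-1}\Psi_{t-1}-\gamma_{t-1}r_{t-1}.
\end{align*}
Inequality \eqref{last} still holds and implies $0\le\theta_{N-1}\Psi_{N-1}-\gamma_{N-1}r_{N-1}$. Adding these bounds in expectation gives $\sum_t\gamma_t\E[r_t]\le\frac{\theta_1\tau_1}{2}\|e^1\|^2$. Now apply \eqref{reduce} and Lemma~\ref{lem:gap}.
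\end{proof}

\begin{corollary}\label{cor:smooth}
Let $A\ne0$. Take $\theta_t=t+3p$ and $\tau_t=(t+p)/(2p)$, let $q_t$ and $\gamma_t$ be determined as in Theorem~\ref{thm:smooth}, and take $\eta_t=6p^2\|A\|^2/\gamma_t$. Then a) and b) hold with
\[
B=\frac{2}{N(N+p)}\big[3p^3\|A\|^2\Omega_X^2+2p^2\Omega_Y^2\big].
\]
\end{corollary}

\begin{proof}
The first condition in \eqref{s2} reads $\theta_t^2\ge\theta_t^2-1$. The second follows from $3(t+p+1)\ge\theta_t\ge\theta_t^2/\theta_{t+1}$. Also $\eta_{N-1}\tau_{N-1}=3p\|A\|^2\frac{N-1+p}{N-1+3p}\ge\|A\|^2$, and $\theta_1\tau_1/2\le2p$. Since $\gamma_t=(t+2p+1)/p$ for $t\le N-2$, we have
\[
2p\Gamma=N^2+(6p-1)N+6p^2-10p-2\ge N(N+p).\qedhere
\]
\end{proof}

These are the parameters of \cite[Corollary 8]{DL}, except for $\eta_t$. That corollary takes $\gamma_t\eta_t=2p^2\|A\|^2$ for $t\le N-2$ and has $p^3$ in place of $3p^3$. However, its choice does not satisfy the second condition in \eqref{s2}, which \cite{DL} also requires: for $p=t=1$, the condition would read $3\ge16/5$. We have therefore enlarged $\eta_t$, and we do not claim the smaller constant. The general theorem is not affected.

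\section{Extension to unbounded feasible sets}

Boundedness was not used in Proposition~\ref{prop:step} or in \eqref{first}--\eqref{last}. By keeping the square in \eqref{last}, we also recover \cite[Theorem 11]{DL}, with a smaller bound on the perturbation vector. In this section $h$ and $J$ are merely convex.

\begin{theorem}\label{thm:unb}
Let \eqref{spp} have a saddle point $z^*=(x^*,y^*)$, with $X$ and $Y$ possibly unbounded. Assume the parameter conditions of Theorem~\ref{thm:main}, with $\tau_t\equiv\tau$ and $\gamma_t\eta_t\equiv\beta$. Put $D^2:=\|x^1-x^*\|^2+\frac\tau\beta\|y^1-y^*\|^2$. Then there are a random vector $v_N$ and a random function $\sigma$, with $\E[\sigma(y)]=0$ for all $y\in Y$, such that
\[
\E\Big[\sup_{z\in Z}\big\{Q_0(\hat z^N,z)+\sigma(y)+\ip{v_N}{\hat z^N-z}\big\}\Big]\le\frac{5\beta D^2}{\Gamma},
\qquad
\E\|v_N\|\le\frac{2\max\{\beta,\sqrt{\beta\tau}\}D}{\Gamma}.
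\]
In particular, $\E[Q_0(\hat z^N,z)+\ip{v_N}{\hat z^N-z}]\le5\beta D^2/\Gamma$ for every $z\in Z$.
\end{theorem}

\begin{proof}
Write $\|z\|_M^2:=\beta\|x\|^2+\tau\|y\|^2$, $R:=\|z^1-z^*\|_M=\sqrt\beta D$, and $w^k:=(x^k,y^k+a^k/\tau)$. For $2\le k\le N$ we have $\eta_{k-1}\tau\ge\|A\|^2$, so \eqref{last} holds with $k$ in place of $N$. Together with \eqref{first} and \eqref{middle}, this shows that
\[
S_k(y):=\tfrac1p\textstyle\sum_{t=1}^{k-2}r_t+r_{k-1}+\tfrac\tau2\|e^k+a^k/\tau\|^2-\tfrac\tau2\|e^1\|^2
\]
has $\E[S_k(y)]\le0$. Summing \eqref{primal} with the same weights gives
\begin{equation}\label{stop}
\begin{split}
\tfrac1p\textstyle\sum_{t=1}^{k-2}Q_0(z^{t+1},z)+Q_0(z^k,z)\le{}&S_k(y)+\tfrac12\|z^1-z\|_M^2-\tfrac12\|w^k-z\|_M^2\\
&+\tfrac{\eta_{k-1}-\beta}{2}\big(\|x^{k-1}-x\|^2-\|x^k-x\|^2\big).
\end{split}
\end{equation}

We first bound $\rho:=(\E\|\hat z^N-z^*\|_M^2)^{1/2}$. Put $b_k:=\beta\,\E\|x^k-x^*\|^2$. Since $Q_0(\cdot,z^*)\ge0$, inequality \eqref{stop} yields
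\begin{align*}
b_k&\le\E\|w^k-z^*\|_M^2\le R^2+(p-1)(b_{k-1}-b_k),\qquad2\le k<N,\\
b_N&\le\E\|w^N-z^*\|_M^2\le R^2.
\end{align*}
By induction, $b_k\le R^2$ for all $k$. By convexity, telescoping and $\Gamma\ge1$, the average $\hat w:=\Gamma^{-1}\sum_t\gamma_tw^{t+1}$ satisfies $\E\|\hat w-z^*\|_M^2\le2R^2$. Moreover,
\[
\hat w-\hat z^N=\big(0,\tfrac{Ad}{\tau\Gamma}\big),\qquad d:=x^N-\tfrac{p-1}{p}x^{N-1}-\tfrac1px^1,\qquad\beta\,\E\|d\|^2\le4R^2.
\]
If $N\ge3$, then $\beta\tau\ge p\|A\|^2$ and $p\Gamma^2\ge(p+1)^2/p\ge4$. Hence $\E\|\hat w-\hat z^N\|_M^2\le R^2$, and $\rho\le(1+\sqrt2)R$. If $N=2$, the choice of $y^1$ gives $y^2=y^1$, so $\rho^2\le b_2+R^2\le2R^2$. In both cases $\rho\le\frac52R$.

Next, the function $\psi(z):=\frac12\|z^1-z\|_M^2-\frac12\|w^N-z\|_M^2$ is affine. Its gradient is $\Gamma v_N$, where
\[
v_N:=\Gamma^{-1}\big(\beta(x^N-x^1),\ \tau(y^N-y^1)+a^N\big).
\]
Put $\sigma(y):=\Gamma^{-1}(\E[S_N(y)]-S_N(y))$. By \eqref{stop} with $k=N$ and convexity,
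\[
Q_0(\hat z^N,z)+\sigma(y)+\ip{v_N}{\hat z^N-z}\le\psi(\hat z^N)/\Gamma\qquad\forall z\in Z.
\]
Let $s:=(\E\|w^N-z^*\|_M^2)^{1/2}\le R$, so that $(\E\|w^N-z^1\|_M^2)^{1/2}\le R+s\le2R$. This gives the bound on $\E\|v_N\|$. Expanding $\psi$ about $z^*$ and using the Cauchy--Schwarz inequality, we also get
\[
\E[\psi(\hat z^N)]\le\tfrac12(R^2-s^2)+\tfrac52R(R+s)\le5R^2,
\]
because the middle expression is increasing in $s\in[0,R]$.
\end{proof}

\section{Concluding remarks}

We have shown that the Euclidean convergence theorems for the RPD method follow from the proximal inequality and the expansion of one square. The shifted center handles extrapolation and sampling together, and a single explicit linear function $\delta$ serves for the second termination criterion in both bounded cases.

Two matters lie outside this paper. The exact expansion is specific to Euclidean distances, and we have not treated the Bregman variant in \cite[Section 4.2]{DL}. Also, like \cite{DL}, we bound the perturbed gap $\E[g_\delta(\hat z^N)]$ and not the gap with $\delta=0$. It would be useful to know whether shifted centers can also shorten analyses of the latter, such as that of \cite{AFC}.

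\end{document}
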